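# Ceilings on Gradient Growth in Quantum Recurrent Networks without a Noiseless Qubit

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing parameters across time steps can make the gradient variance of a quantum recurrent neural network (QRNN) grow with the sequence length $T$. How much of this growth needs a quantum memory? Here we determine the optimal growth exponents for QRNNs whose memory cannot hold a qubit perfectly, although it may hold classical information forever. For constant or periodic inputs the variance is $O(T^{1/2})$ and the mean absolute gradient stays bounded. For arbitrary inputs the variance is $O(T^{2/3}\log^{4/3}T)$. Both exponents are attained, the second by an explicit network whose gradient has size $T^{1/3}$ on a constant fraction of initializations. Any larger exponent therefore certifies that the memory contains an exact quantum error-correcting code at some parameter value. We also prove that the quantum Fisher information of such a memory is $O(T)$ under arbitrary controls, which closes a gap in ancilla-free quantum metrology.

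## Introduction

Variational quantum circuits are hard to train when their gradients vanish exponentially [1]. Volkoff and Coles showed that correlating the parameters can prevent this, and can even make the gradient variance grow with circuit size [2]. Quantum recurrent neural networks (QRNNs) [3, 4] have such correlations built in, since one block is reused at every time step.

Xing *et al.* recently studied this effect [5]. They found variance $T^2/8$ for a qubit rotated $T$ times, and variance of order $\sqrt T$ for a QRNN built from rotations and CNOT gates. They attribute the exponent to the geometry of the circuit, and their general upper estimate is $O(T^2)$. The two examples also differ in another respect. The first keeps a qubit intact throughout, while the second measures its memory at every step. This suggests a question: how fast can gradients grow if the memory cannot keep a qubit intact?

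The closest results come from two other fields. In quantum metrology, the condition for Fisher information of order $T^2$ is known when noiseless ancillas are available [6], and sufficient conditions are known without them [7]. For one noisy qubit under arbitrary controls, Zhou proved an $O(T^{3/2})$ bound, leaving open both the gap to $O(T)$ and the extension to higher dimensions [8]. These bounds concern a single parameter value, whereas the gradient variance averages over all values. In complexity theory, the coin problem measures how sensitive a small classical memory can be to the bias of a nearly fair coin [9–11], and a small quantum memory does much better [12]. In a QRNN the transition probabilities can vanish, and their zeros turn out to control the answer.

In this work, we find the optimal exponent for memories of any fixed dimension, without assuming a noise model. It is $1/2$ for periodic inputs and $2/3$ for arbitrary inputs. Both lie below the exponent $1$ that the standard quantum limit would suggest. The $\sqrt T$ law of Ref. [5] is thus extremal for periodic data, and suitably varying data can exceed it.

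## Results

### A. QRNNs with a decohering Storer

We use the architecture of Ref. [5]. A *Storer* of dimension $d\ge2$ carries the hidden state. An input $x$ from a compact set is encoded continuously as a pure state $|x\rangle$ of a finite-dimensional *Loader*. A block $W(\boldsymbol\theta)$ of fixed gates and Pauli rotations acts on both registers, and the Loader is discarded:

$$
V_x=W(\boldsymbol\theta)(\mathbb I\otimes|x\rangle),\qquad \Phi_x(\rho)=\mathrm{Tr}_L[V_x\rho V_x^\dagger],\qquad \rho_t=\Phi_{x_t}(\rho_{t-1}).
$$

The initial state $\rho_0$ is fixed. Noise is included by adding Loader qubits, and an angle may appear in several gates of the block. The output is an observable $O$ on the last Loader, with $\|O\|\le1$:

$$
C=\mathrm{Tr}\big[(\mathbb I\otimes O)V_{x_T}\rho_{T-1}V_{x_T}^\dagger\big].
$$

The angles are independent and uniform on $[0,2\pi)$. We fix one of them, $\theta$, and write a prime for $\partial/\partial\theta$. By periodicity, $\mathrm{Var}[C']=\mathbb E[C'^2]$.

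The network has a *noiseless qubit* if, for some $\boldsymbol\theta$ and some infinite input sequence, a two-dimensional subspace of the Storer is an exact error-correcting code [13] for $\Phi_{x_t}\circ\cdots\circ\Phi_{x_1}$ at every $t$. Otherwise we call the network **decohering**.

The rotation-and-CNOT network of Ref. [5] is decohering. So is every QRNN whose block begins with dephasing of each Storer qubit, however weak. Indeed, a code projector $P$ for that noise would satisfy $P|i\rangle\langle i|P\propto P$ for every basis state, which is impossible in rank two. A decohering network need not forget its initial state, and its channels need not have a uniform spectral gap.

Below, $A$ denotes a constant that depends on the network, but not on $T$, $\boldsymbol\theta$ or the inputs.

### B. Gradient growth for periodic inputs

We first bound the gradient at every parameter value. Let $F_Q$ denote the quantum Fisher information with respect to $\theta$.

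*Theorem 1.* For a decohering QRNN and any inputs,

$$
F_Q(\rho_T)\le AT,\qquad |C'|\le A\sqrt T .
$$

The proof (Supplementary Information, Sec. C) uses only the absence of a noiseless qubit at the given parameter value and a bound on $V_x'$. It therefore applies to a non-unitary qubit channel with differentiable Kraus operators, interleaved with arbitrary control channels that play the role of inputs. This improves the $O(T^{3/2})$ bound of Ref. [8] to $O(T)$, matching the lower bound given there.

For periodic inputs, the gradient can be this large only on a small set of parameters.

*Theorem 2.* For a decohering QRNN with periodic inputs,

$$
\mathbb E|C'|\le A,\qquad \mathrm{Var}[C']\le A\sqrt T,
$$

where $A$ may also depend on the period.

The exponent is attained by the third example of Ref. [5], where $C=(1+\cos^T\theta)/2$ and $\mathrm{Var}[C']\sim\sqrt T/(8\sqrt\pi)$. Theorem 2 also gives $\Pr(|C'|\ge\lambda)\le A/\lambda$ for all $T$. Any growth of the variance is therefore carried by a vanishing fraction of initializations.

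### C. Gradient growth for arbitrary inputs

We begin with an example. Suppose a Loader qubit is prepared in $R_y(-\alpha)|0\rangle$ and then rotated by $R_y(\theta)$. In $k^2$ repetitions it always reads $0$ with probability $\cos^{2k^2}((\theta-\alpha)/2)$. As a function of $\theta$, this is a peak of width about $1/k$ at a position chosen by the data. Three classical states suffice to run $k$ such tests in turn and remember whether any succeeded. About $k^3$ steps then cover the circle with $k$ peaks.

*Theorem 3.* There is a decohering QRNN with four-qubit registers and one rotation per block that has, for every $T\ge3$, an input sequence with

$$
\mathrm{Var}[C']\ge\frac{T^{2/3}}{80},\qquad \Pr\Big(|C'|\ge\frac{T^{1/3}}{18}\Big)\ge\frac1{16}.
$$

Our main result is that no decohering network has a larger exponent, however large its Storer and however weak its decoherence.

*Theorem 4.* For a decohering QRNN, any inputs and $T\ge2$,

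$$
\mathrm{Var}[C']\le A\,T^{2/3}(\log T)^{4/3}.
$$

If some basis of the Loader gives Kraus operators of rank at most one for all $x$ and $\boldsymbol\theta$, as in Theorem 3, the logarithm can be dropped.

The exponent can be understood as follows. At a typical $\theta$, at most about $Tr$ steps have a transition amplitude that vanishes within distance $r$. These steps contribute $\sqrt{Tr}$ to the gradient. The other steps contribute only about $1/r$, because a bounded memory cannot add up many weak signals. The two terms balance at $r=T^{-1/3}$. Complete proofs are given in Sec. E.

### D. Networks with a noiseless qubit

The hypothesis cannot be dropped. Rotate a Storer qubit by $R_y(\theta)$ at each step, and let a flag in the last input swap it into the Loader. This realizes the first example of Ref. [5], with variance $T^2/8$.

For a constant input, let the Storer hold a rotating qubit and a latch bit. After each rotation the latch closes permanently with probability $\gamma=\sin^4(\varphi/2)$, where $\varphi$ is a second angle. Once the latch is closed, the rotation stops and the qubit's $Z$ value is reported at every step. Until then the report is $0$. This gives

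$$
C=\sum_{t=1}^T\gamma(1-\gamma)^{t-1}\cos t\theta,\qquad 
\mathrm{Var}[C']=\tfrac12\,\mathbb E\sum_{t=1}^Tt^2\gamma^2(1-\gamma)^{2t-2}.
$$

The last sum is of order $T$ when $1/(2T)\le\gamma\le1/T$, which has probability of order $T^{-1/4}$. Hence $\mathrm{Var}[C']=\Omega(T^{3/4})$.

## Discussion

The growth exponent of the gradient variance is a witness of quantum memory. An exponent above $1/2$ on periodic data, or above $2/3$ on any data, implies an exact code at some parameter value. Smaller exponents do not, since both ceilings are reached by networks whose hidden state is a classical Markov chain.

The results also bear on variance as a measure of trainability. In a decohering network with periodic data, typical gradients remain bounded even when the variance diverges. With varying data, the amplification can reach a constant fraction of initializations.

Our constants depend on the network and come partly from compactness, so the theorems do not describe scaling with the number of Storer qubits. We also do not know whether the logarithm in Theorem 4 is ever necessary.

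## Methods

*Classical model.* We measure every discarded Loader with a fixed informationally complete measurement. Quantum trajectories purify unless there is a dark subspace [14], and they do so exponentially fast [15, 16]. Time-dependent measurements are treated in Ref. [17]. For our measurement, dark subspaces are exactly codes. We adapt the exterior-square method of Ref. [15] to replace long stretches of the network by measure-and-prepare channels [18], with control of the derivative in $\theta$.

*Commutator and resolvent estimates.* Coherent accumulation of the gradient is governed by the commutator of the forward state with the backward observable. We show that decoherence contracts this commutator. For periodic inputs we then prove a uniform Ritt resolvent condition [19]. We combine it with the bounded variation of rational functions of fixed degree, a device familiar from the Kreiss matrix theorem [20].

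*Score estimates.* For arbitrary inputs we write the gradient in terms of the logarithmic derivatives, or scores, of the classical transition probabilities. Averaged over $\theta$, the scores have cubic tails. We bound their effect by a fourth-moment inequality, whose proof adapts the width reduction of Brody and Verbin [9] and Steinberger [10]. The network in Theorem 3 is a version of the tribes function [21] with a different measurement angle for each tribe.

---

# Supplementary Information

Section A proves three auxiliary inequalities, and Section B constructs the classical model. Sections C and D prove Theorems 1 and 2. Section E proves Theorems 3 and 4.

## Section A. Preliminaries

### 1. Conventions

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. Superoperators carry the norm induced by the trace norm, so channels have norm one. The symbol $\lesssim$ hides constants depending only on the network, and in Section D also on the period.

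Bernstein's inequality states that a trigonometric polynomial $h$ of degree at most $k$, with values in any normed space, satisfies $\sup\|h'\|\le k\sup\|h\|$.

After dropping the global phase of each rotation, $V_x$ is a polynomial in $e^{i\theta}$ of bounded degree. In particular $\|V_x'\|\lesssim1$, and

$$
|C'|\lesssim1+\|\rho_{T-1}'\|_1. \tag{A1}
$$

All estimates are uniform in the other angles, so we hold those fixed and average over $\theta$ alone.

### 2. Small values of polynomials

**Lemma 1.** Let $K(\theta)$ be a $d\times d$ trigonometric polynomial of degree at most $k$, and let $r>0$. Then

$$
\int_{\{\|K\|_2\le r\|K'\|_2\}}\|K\|_2^2\,d\theta\le 8(2d^2)^{3/2}(rk)^3\int_0^{2\pi}\|K\|_2^2\,d\theta .
$$

*Proof.* Let $h$ be a nonconstant real trigonometric polynomial of degree at most $k$, and put $u=h/(rh')$. The function $rh'^2\arctan u$, set to zero at the zeros of $h'$, is continuous and periodic. Away from those finitely many zeros it has the bounded derivative

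$$
2rh'h''\arctan u+\frac{h'^2-hh''}{1+u^2},
$$

which therefore integrates to zero. Since $|h|/(1+u^2)\le r|h'|/2$, Cauchy–Schwarz and Parseval give

$$
\int_{\{|h|\le r|h'|\}}h'^2\le2\int\frac{h'^2}{1+u^2}\le(2\pi+1)\,r\int|h'h''|\le8rk^3\int h^2. \tag{A2}
$$

The resulting bound is trivial for constant $h$.

The matrix $K$ has $q=2d^2$ real components $h_j$. Wherever $\|K\|_2\le r\|K'\|_2$, the component with the largest $|h_j'|$ satisfies $h_j^2\le\|K\|_2^2\le qr^2h_j'^2$. Apply (A2) with $r\sqrt q$ in place of $r$, and sum over $j$. □

### 3. Markov chains with few states

**Lemma 2.** For every $q\ge1$ there is a constant $\kappa_q$ with the following property. Let $Z_0,\dots,Z_n$ be a finite, possibly time-inhomogeneous Markov chain in which $Z_t$ takes at most $q$ values for each $t<n$. Let $F=F(Z_n)$ satisfy $|F|\le1$, and let $s_t=s_t(Z_{t-1},Z_t)$ satisfy $\mathbb E[s_t\mid Z_{t-1}]=0$. Then

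$$
\Big|\mathbb E\Big[F\sum_ts_t\Big]\Big|\le\kappa_qJ^{1/4},\qquad J=\sum_t\mathbb E s_t^4 .
$$

*Proof.* The last term contributes at most $J^{1/4}$, so we may assume $s_n=0$. We use induction on $q$. For $q=1$ all remaining $s_t$ vanish.

Let $q\ge2$. For $t<n$, write the transitions as $q\times q$ stochastic matrices $P_t$, with $s_t=0$ on unused rows. Put

$$
\nu_t=\max_i\big(1-\max_jP_t(i,j)\big),\qquad \epsilon_t=\frac{\nu_t}{2q}.
$$

*Step 1: random cuts.* There is a non-surjective map $\pi_t$ with $P_t(i,\pi_t(i))\ge\nu_t/q$ for every $i$. To construct it, send each state to a most likely successor. If this map is a bijection, redirect a row attaining $\nu_t$ to its second most likely successor.

Let $\Pi_t$ be the matrix of $\pi_t$. Then

$$
P_t=\epsilon_t\Pi_t+(1-\epsilon_t)Q_t,\qquad (1-\epsilon_t)Q_t\ge\tfrac12P_t\ \text{ entrywise},
$$

with $Q_t$ stochastic. Generate the chain using independent coins $\chi_t$ with $\Pr(\chi_t=1)=\epsilon_t$. Use $\Pi_t$ when $\chi_t=1$, which we call a cut, and $Q_t$ otherwise. Define $\tilde s_t=0$ at cuts and at $t=n$. At other times define

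$$
\tilde s_t=s_t\,\frac{P_t(Z_{t-1},Z_t)}{(1-\epsilon_t)Q_t(Z_{t-1},Z_t)} .
$$

Then

$$
|\tilde s_t|\le2|s_t|,\qquad \mathbb E[\tilde s_t\mid Z_0,\dots,Z_n]=s_t,\qquad \mathbb E[\tilde s_t\mid\chi,Z_0,\dots,Z_{t-1}]=0 .
$$

*Step 2: induction.* Condition on $\chi$, with cuts at $t_1<\dots<t_k$, and put $t_0=0$, $t_{k+1}=n$. Let $S_j$ be the sum of $\tilde s_t$ over $t_{j-1}<t\le t_j$.

Consider the chain consisting of a dummy initial state followed by $Z_{t_1},\dots,Z_{t_k},Z_n$. It has at most $q-1$ states at every time but the last. Replace each $S_j$ by its conditional expectation given the corresponding two consecutive states of this chain. The result is conditionally centered, and its fourth moment is no larger. By the Markov property, its correlation with $F$ is unchanged. The induction hypothesis, followed by Jensen's inequality in $\chi$, gives

$$
\Big|\mathbb E\Big[F\sum_ts_t\Big]\Big|\le\kappa_{q-1}H^{1/4},\qquad H=\mathbb E\sum_jS_j^4 .
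$$

*Step 3: bounding $H$.* Let $R_t$ be the sum of the $\tilde s$ since the most recent cut, so that $R_0=0$ and $R_t=(1-\chi_t)R_{t-1}+\tilde s_t$. Since $\chi_t$ is independent of $R_{t-1}$,

$$
\sum_{t<n}\epsilon_t\,\mathbb ER_{t-1}^4\le H. \tag{A3}
$$

Telescoping between cuts gives $H=\sum_t\mathbb E[(R_{t-1}+\tilde s_t)^4-R_{t-1}^4]$. The term linear in $\tilde s_t$ has mean zero. Using $4Rs^3\le2R^2s^2+2s^4$, we obtain

$$
H\le32\sum_{t<n}\mathbb E\big[R_{t-1}^2\,\mathbb E(s_t^2\mid Z_{t-1})\big]+48J. \tag{A4}
$$

Fix a row of $P_t$, with probabilities $p_j$, values $s(j)$ and most likely successor $j_0$. Centering and Cauchy–Schwarz give

$$
p_{j_0}s(j_0)^2\le\frac{1-p_{j_0}}{p_{j_0}}\sum_{j\ne j_0}p_js(j)^2 .
$$

Since $p_{j_0}\ge1/q$, it follows that

$$
\mathbb E(s_t^2\mid Z_{t-1})\le q\sum_{j\ne j_0}p_js(j)^2\le q\sqrt{\nu_t\,\mathbb E(s_t^4\mid Z_{t-1})}.
$$

Insert this into (A4), and apply Cauchy–Schwarz and (A3). We get $H\le32q\sqrt{2q}\sqrt{HJ}+48J$, so $H\le(2048q^3+96)J$. This completes the induction. □

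### 4. Measure-and-prepare channels

A measure-and-prepare channel has the form $\mathcal E(\rho)=\sum_w\mathrm{Tr}(E_w\rho)\sigma_w$, where the nonzero effects $E_w\ge0$ sum to $\mathbb I$ and the $\sigma_w$ are states.

**Lemma 3.** (i) Every such channel on $\mathbb C^d$ can be written with at most $d^4$ outcomes.

(ii) Apply such channels $\mathcal E_1,\dots,\mathcal E_n$ to a fixed state $\sigma_0$, with any finite numbers of outcomes, and let $Z_b$ be the $b$th outcome. For Hermitian $f$ with $\|f\|\le1$, put

$$
F=\mathrm{Tr}(f\sigma_{n,Z_n}),\qquad M_b=\mathbb E[F\mid Z_b],\qquad M_0=\mathbb EF,\qquad D_b=M_b-M_{b-1}.
$$

Then

$$
\sum_b\mathbb ED_b^2\le1,\qquad \sum_b\mathbb E|D_b|^{4/3}\le(2\kappa_{d^4})^{4/3}.
$$

*Proof.* (i) Consider the weights $c_w\ge0$ for which replacing $E_w$ by $c_wE_w$ leaves the channel unchanged. They form a nonempty set cut out by $d^4$ real linear equations. The set is bounded because $\sum_wc_w\mathrm{Tr}E_w=d$. A vertex of this polytope has at most $d^4$ nonzero coordinates.

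(ii) The outcomes form a Markov chain and $M_b$ is a martingale, which gives the first inequality.

For the second, let $\Sigma=\sum_b\mathbb E|D_b|^{4/3}$, and reweight one channel as in (i). We have $M_b=\mathrm{Tr}[f\,\mathcal E_n\cdots\mathcal E_{b+1}(\sigma_{b,Z_b})]$, so $M_b$ is unchanged as a function of $Z_b$. The law of each pair $(Z_{b-1},Z_b)$ is affine in the weights. Hence $\Sigma$ is affine in the weights and is maximized at a vertex. Doing this for each channel in turn, we may assume that all have at most $d^4$ outcomes.

Now apply Lemma 2 to $s_b=y_b-\mathbb E[y_b\mid Z_{b-1}]$, where $y_b=\mathrm{sgn}(D_b)|D_b|^{1/3}$. This gives

$$
\Sigma=\mathbb E\Big[F\sum_bs_b\Big]\le2\kappa_{d^4}\Sigma^{1/4}. \qquad\square
$$

## Section B. Classical Model of a Decohering QRNN

Choose finitely many Loader vectors $e_z$ such that the operators $|e_z\rangle\langle e_z|$ sum to $\mathbb I$ and span all Loader operators. To obtain them, take any spanning family of rank-one projectors and conjugate it by the inverse square root of its sum.

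Put $K_{x,z}=(\mathbb I\otimes\langle e_z|)V_x$. A stretch of $\ell$ steps with inputs $x_1,\dots,x_\ell$ then has Kraus operators

$$
K_w=K_{x_\ell,z_\ell}\cdots K_{x_1,z_1},\qquad w=(z_1,\dots,z_\ell).
$$

Let $\wedge^2K$ be the matrix of $2\times2$ minors of $K$. Its norm is the product of the two largest singular values of $K$.

**Lemma 4.** For a decohering QRNN there is $c>0$ such that $\sum_w\|\wedge^2K_w\|\lesssim e^{-c\ell}$ for all parameters and inputs.

*Proof.* Consider the triples of a parameter vector, an infinite input sequence and a two-dimensional subspace that is a code at time $t$. They form a compact set, which decreases with $t$. The intersection of these sets is empty. Hence there is an $L$ such that no stretch of length $L$ has a code.

By the Knill–Laflamme criterion [13], a projector $P$ defines a code for a channel with Stinespring isometry $U$ exactly when $PU^\dagger(\mathbb I\otimes Y)UP\propto P$ for every environment operator $Y$. By the spanning property, this is equivalent to $PK_w^\dagger K_wP\propto P$ for all $w$.

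Let $\psi,\phi$ be orthonormal, and let $G_w$ be the $2\times2$ Gram matrix of $K_w\psi,K_w\phi$. Then

$$
\sum_w\|K_w\psi\wedge K_w\phi\|=\sum_w\sqrt{\det G_w}\le\sum_w\tfrac12\mathrm{Tr}\,G_w=1 .
$$

Equality requires every $G_w$ to be scalar, which means that $\psi,\phi$ span a code. For $\ell=L$, compactness therefore bounds the sum by some $\eta\in(0,1)$.

The image of a decomposable bivector is decomposable, so this bound iterates to $\eta^{\lfloor\ell/L\rfloor}$. Summing over the $\binom d2$ basis bivectors proves the lemma. □

For the channel $\Phi$ of a stretch, define the measure-and-prepare channel

$$
\tilde\Phi(\rho)=\sum_w\mathrm{Tr}(K_w^\dagger K_w\rho)\,\sigma_w,\qquad \sigma_w=\frac{K_wK_w^\dagger}{\|K_w\|_2^2},
$$

omitting terms with $K_w=0$. If every $K_w$ has rank at most one, then $\tilde\Phi=\Phi$.

**Lemma 5.** We have $\|\Phi-\tilde\Phi\|\lesssim e^{-c\ell}$. Outside a finite set of $\theta$, we also have $\|\Phi'-\tilde\Phi'\|\lesssim\ell e^{-c\ell/2}$.

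*Proof.* The contribution of $K=K_w$ to the $(i,j)$ entry of $(\Phi-\tilde\Phi)(\rho)$ is

$$
\frac1{\|K\|_2^2}\sum_{a,b,k,l}\rho_{kl}\Big[K_{ab}K_{ik}\,\overline{K_{ab}K_{jl}}-K_{ak}K_{ib}\,\overline{K_{al}K_{jb}}\Big].
$$

The bracket equals

$$
(K_{ab}K_{ik}-K_{ak}K_{ib})\,\overline{K_{ab}K_{jl}}+K_{ak}K_{ib}\,\overline{(K_{ab}K_{jl}-K_{al}K_{jb})}.
$$

Each term contains a $2\times2$ minor, so the contribution has norm $\lesssim\|\wedge^2K\|$. Lemma 4 gives the first bound.

Now exclude the finitely many zeros of those $K_w$ that do not vanish identically. The derivative of the contribution has norm

$$
\lesssim\|(\wedge^2K)'\|+\frac{\|\wedge^2K\|\,\|K'\|_2}{\|K\|_2}\le\|(\wedge^2K)'\|+\|\wedge^2K\|^{1/2}\|K'\|_2 .
$$

The tuples $(\wedge^2K_w)_w$ and $(K_w)_w$ are trigonometric polynomials of degree $O(\ell)$, and $\sum_w\|K_w\|_2^2=d$. Bernstein's inequality gives

$$
\sum_w\|(\wedge^2K_w)'\|\lesssim\ell e^{-c\ell},\qquad \sum_w\|K_w'\|_2^2\lesssim\ell^2. \tag{B1}
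$$

Summing over $w$ with Cauchy–Schwarz completes the proof. □

## Section C. The Pointwise Bound

We prove Theorem 1. Fix the parameters and a Hermitian $f$. Define

$$
f_T=f,\qquad f_{t-1}=\Phi_{x_t}^\dagger(f_t),\qquad v_t=\mathrm{Tr}(\rho_tf_t^2),\qquad X_t=[f_t,\rho_t].
$$

For the stretch from time $a$ to time $b$, put $\Delta_w=(f_bK_w-K_wf_a)\rho_a^{1/2}$. Expanding the square and using $\sum_wK_w^\dagger f_bK_w=f_a$ gives

$$
\sum_w\|\Delta_w\|_2^2=v_b-v_a. \tag{C1}
$$

In particular, $v_t$ is nondecreasing.

### 1. Contraction of the commutator

Direct expansion gives

$$
[f_b,K_w\rho_aK_w^\dagger]-K_wX_aK_w^\dagger=\Delta_w\rho_a^{1/2}K_w^\dagger-K_w\rho_a^{1/2}\Delta_w^\dagger .
$$

By (C1) and Cauchy–Schwarz, the trace norms of the right side sum to at most $2\sqrt{v_b-v_a}$. The commutators on the left are traceless and sum to $X_b$. Therefore

$$
\sum_w|\mathrm{Tr}\,K_wX_aK_w^\dagger|\le2\sqrt{v_b-v_a},\qquad 
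\|X_b\|_1\le\sum_w\|K_wX_aK_w^\dagger\|_1+2\sqrt{v_b-v_a}. \tag{C2}
$$

Let $R$ be the leading rank-one term in the singular value decomposition of a matrix $K$. For any $X$,

$$
\|KXK^\dagger-RXR^\dagger\|_1\le2\|\wedge^2K\|\,\|X\|_1,\qquad \|RXR^\dagger\|_1=|\mathrm{Tr}\,RXR^\dagger| .
$$

It follows that $\|KXK^\dagger\|_1\le|\mathrm{Tr}\,KXK^\dagger|+4\|\wedge^2K\|\,\|X\|_1$.

By Lemma 4 we can fix $\ell$ so that $\sum_w\|\wedge^2K_w\|\le1/8$ for every stretch of length $\ell$. Then (C2) yields, for $t\ge\ell$,

$$
\|X_t\|_1\le\tfrac12\|X_{t-\ell}\|_1+4\sqrt{v_t-v_{t-\ell}} .
$$

For $t<\ell$ we use $\|X_t\|_1\le2\sqrt{v_t}\le2\sqrt{v_T}$. Since $\sum_t(v_t-v_{t-\ell})\le\ell v_T$, summation gives

$$
\sum_{t=0}^T\|X_t\|_1\le4\ell\sqrt{v_T}+8\sqrt{\ell Tv_T}. \tag{C3}
$$

### 2. The gradient

Let $K_{t,z}$ and $\Delta_{t,z}$ refer to the single step from $t-1$ to $t$. The operator $B_t=\sum_zK_{t,z}'^\dagger K_{t,z}$ is anti-Hermitian and has bounded norm. The product rule gives

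$$
\mathrm{Tr}(f\rho_T')=\sum_{t,z}2\,\mathrm{Re}\,\mathrm{Tr}\big(K_{t,z}'^\dagger f_tK_{t,z}\rho_{t-1}\big)
=\sum_{t,z}2\,\mathrm{Re}\,\mathrm{Tr}\big(K_{t,z}'^\dagger\Delta_{t,z}\rho_{t-1}^{1/2}\big)+\sum_t\mathrm{Tr}(B_tX_{t-1}).
$$

By (C1), the first sum on the right has modulus $\lesssim\sum_t\sqrt{v_t-v_{t-1}}\le\sqrt{Tv_T}$. The second is bounded by (C3). Thus

$$
|\mathrm{Tr}(f\rho_T')|^2\lesssim T\,\mathrm{Tr}(\rho_Tf^2)
$$

for every Hermitian $f$. Taking $f$ to be the symmetric logarithmic derivative gives $F_Q\lesssim T$. Taking the supremum over $\|f\|\le1$ gives $\|\rho_T'\|_1\lesssim\sqrt T$, and (A1) completes the proof. □

## Section D. Gradient Variance for Periodic Inputs

We prove Theorem 2. Let $\Phi$ be the channel of one period, $N=(d^4)!$ and $\Psi=\Phi^N$. As the parameters and the inputs within a period vary, $\Phi$ ranges over a compact family.

### 1. Limits of long products

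Suppose that $\Phi_k^{n_k}\to\mathcal E$, with $\Phi_k$ in this family and $n_k\to\infty$. By Lemma 5, Lemma 3(i) and compactness, $\mathcal E$ is a measure-and-prepare channel with at most $d^4$ outcomes. Its nonzero eigenvalues are those of the stochastic matrix $\mathrm{Tr}(E_{w'}\sigma_w)$.

By Perron–Frobenius theory, the unimodular eigenvalues of a stochastic matrix are roots of unity of order at most its size. Hence

$$
\text{every unimodular eigenvalue }\omega\text{ of }\mathcal E\text{ satisfies }\omega^N=1. \tag{D1}
$$

### 2. A uniform resolvent bound

We claim that there is a constant $A_0$ such that, throughout the family,

$$
\|(z-\Psi)^{-1}\|\le\frac{A_0}{|z-1|}\qquad(1\le|z|\le2,\ z\ne1). \tag{D2}
$$

Otherwise there are $z_k$, $\Psi_k=\Phi_k^N$ and $Y_k$ with $\|Y_k\|_1=1$ and $\|(z_k-\Psi_k)Y_k\|_1=o(|z_k-1|)$. Since $\Psi_k$ is a contraction, $|z_k|-1=o(|z_k-1|)$. We may therefore take $z_k=e^{i\varphi_k}$ with $0<|\varphi_k|\le\pi$ and error $o(|\varphi_k|)$. Pass to a subsequence on which $\varphi_k$, $\Phi_k$ and $Y_k$ converge.

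Suppose that $\varphi_k\to0$, and put $n_k=\lfloor1/|\varphi_k|\rfloor$. Telescoping gives $\|\Psi_k^{n_k}Y_k-e^{in_k\varphi_k}Y_k\|_1\to0$. A limit point of $\Psi_k^{n_k}$ then has eigenvalue $e^{i}$ or $e^{-i}$, contradicting (D1).

Suppose instead that $\varphi_k\to\varphi\ne0$. Then the limit $\Phi$ has an eigenvalue $\omega$ with $\omega^N=e^{i\varphi}\ne1$. Choose $n_j\to\infty$ with $\omega^{n_j}\to\omega$. A limit point of $\Phi^{n_j}$ has eigenvalue $\omega$, again contradicting (D1). This proves (D2).

### 3. Total variation of the output

Write $C=\mathrm{Tr}[f(\theta)\Psi^n(\rho_0)]$, where $f$ absorbs the readout and a bounded number of leftover steps. Then $f$ is a trigonometric polynomial of bounded degree with $\|f\|\le1$. The case $n=0$ is immediate, so assume $n\ge1$.

Fix $a=\min\{1/(2\pi),1/(\pi A_0)\}$ and consider the contour

$$
z(\varphi)=\big(1+1/n-a|\varphi|\big)e^{i\varphi},\qquad|\varphi|\le\pi .
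$$

Where $|z|\ge1$, we have $|z-1|\gtrsim|\varphi|+1/n$, so (D2) bounds the resolvent by $O(n)$.

Where $|z|<1$, we have $|\varphi|>1/(an)$. A Neumann series about $e^{i\varphi}$ bounds the resolvent by $\pi A_0/|\varphi|=O(n)$ on the whole radial segment from $z$ to $e^{i\varphi}$.

The contour therefore encloses the spectrum of $\Psi$ for every $\theta$, and

$$
C=\frac1{2\pi i}\oint z^nG(z,\theta)\,dz,\qquad G=\mathrm{Tr}[f(z-\Psi)^{-1}\rho_0],\qquad |G|\lesssim n .
$$

Fix $z$ on the contour. By Cramer's rule, the real and imaginary parts of $G$ are ratios of real trigonometric polynomials of bounded degree, with nonvanishing denominators. For each of them, the circle splits into a bounded number of intervals of monotonicity. Hence $\int|\partial_\theta G|\,d\theta\lesssim\sup_\theta|G|\lesssim n$. Since $|z|^n\le e^{1-an|\varphi|}$,

$$
\int_0^{2\pi}|C'|\,d\theta\lesssim\int_{-\pi}^{\pi}ne^{-an|\varphi|}\,d\varphi\lesssim1 .
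$$

Finally, Theorem 1 gives $\mathrm{Var}[C']\le\sup|C'|\cdot\mathbb E|C'|\lesssim\sqrt T$. □

## Section E. Gradient Variance for Arbitrary Inputs

### 1. A network attaining the exponent 2/3

We prove Theorem 3. Label the Storer basis by $|j,s\rangle$, where $j$ and $s$ have two bits each. Label the Loader basis by $|a,b,y\rangle$, where $a,b$ are bits and $y$ has two bits.

An input $(\alpha,b)$ is encoded as $R_y(-\alpha)|0\rangle\otimes|b\rangle\otimes|00\rangle$. The block applies $R_y(\theta)$ to the first Loader qubit, followed by the permutation

$$
|j,s\rangle_S\,|a,b,y\rangle_L\mapsto|a,b,y\oplus\delta(s,a,b)\rangle_S\,|j,s\rangle_L .
$$

Three values of $s$ are named *live* (the initial value $00$), *failed* and *accepted*. The rule $\delta$ is as follows:

- If $b=0$ and $a=1$, live becomes failed.
- If $b=1$, live becomes accepted and failed becomes live.
- In all other cases $s$ is unchanged.

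In the computational basis of the Loader, all Kraus operators have rank one. The network is therefore decohering, and $s$ evolves as a classical Markov chain. Let $O$ project onto $s=\text{accepted}$ in the last Loader.

Let $k$ be the largest integer with $k^3+k+1\le T$. Then $k\ge1$ and $T<11k^3$. For $i=1,\dots,k$, feed $k^2$ copies of $(2\pi i/k,0)$, followed by one input with $b=1$. Pad to length $T$ with inputs having $b=0$. This gives

$$
1-C=\prod_{i=1}^k\big[1-p(\theta-2\pi i/k)\big],\qquad p(u)=\cos^{2k^2}(u/2).
$$

For $|u|\le\pi$ we have $\cos(u/2)\le e^{-u^2/8}$. At each point $2\pi i/k$ we have $C=1$, while at each midpoint between two consecutive such points

$$
C\le2\sum_{l\ge0}e^{-\pi^2(2l+1)^2/4}<\tfrac15 .
$$

The total variation of $C$ is thus at least $8k/5$. Hence $\mathbb E|C'|\ge k/4$ and $\mathrm{Var}[C']\ge k^2/16\ge T^{2/3}/80$.

For $|u|\le\pi$ we also have $|p'(u)|\le k\,h(k|u|)$, where $h(v)=\frac v2e^{-v^2/8}$. The function $h$ is unimodal on $[0,\infty)$, with maximum $e^{-1/2}$ and integral $2$. Its sum over points spaced by $2\pi$ is therefore at most $e^{-1/2}+1/\pi<1$.

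It follows that $|C'|\le2k$. Together with $\mathbb E|C'|\ge k/4$, this gives $\Pr(|C'|\ge k/8)\ge1/16$. Finally, $k/8\ge T^{1/3}/18$. □

### 2. The general case

We prove Theorem 4. By (A1), it suffices to bound $\mathbb E_\theta\|\rho_T'\|_1^2$. Here $\mathbb E_\theta$ averages over the angle, while $\mathbb E$ and $\Pr$ refer to measurement outcomes at a fixed angle.

*Passing to the classical model.* Choose $\ell=\lceil c_1\log T\rceil$, with $c_1$ large enough that both errors in Lemma 5 are $O(T^{-2})$ for all lengths in $[\ell,2\ell)$. We may assume $T\ge\ell$, since otherwise $T$ is bounded. Divide time into $n\le T/\ell$ stretches with lengths in $[\ell,2\ell)$.

Write $\Phi_b$ and $K_{b,w}$ for the channel and Kraus operators of stretch $b$, and put $\tilde\rho=\tilde\Phi_n\cdots\tilde\Phi_1(\rho_0)$. Since $\|\Phi_b'\|\lesssim\ell$, the product rule and telescoping give

$$
\|\rho_T'-\tilde\rho'\|_1\lesssim n^2\ell\,T^{-2}\le1. \tag{E1}
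$$

Introduce a single initial outcome with $K_0=\rho_0^{1/2}$. The outcomes $Z_b$ of the channels $\tilde\Phi_b$ form a Markov chain with transition probabilities

$$
P_b(w,w')=\frac{\|K_{b,w'}K_{b-1,w}\|_2^2}{\|K_{b-1,w}\|_2^2}.
$$

We discard outcomes and transitions whose operators vanish identically, and exclude the finitely many $\theta$ at which any other vanishes. Since every state is at most $\mathbb I$,

$$
\Pr(Z_b=w)\le\|K_{b,w}\|_2^2,\qquad 
\Pr(Z_{b-1}=w,\,Z_b=w')\le\|K_{b,w'}K_{b-1,w}\|_2^2. \tag{E2}
$$

*Tails of the scores.* Let $s_b=(P_b'/P_b)(Z_{b-1},Z_b)$, so that $\mathbb E[s_b\mid Z_{b-1}]=0$.

If $|s_b|>\lambda$ on a transition $(w,w')$, then $\|K'\|_2>\lambda\|K\|_2/4$ for $K=K_{b-1,w}$ or for $K=K_{b,w'}K_{b-1,w}$. These polynomials have degree $O(\ell)$. In each of the two families, the squared norms sum to at most $d$. Using (E2) and summing Lemma 1 over both families gives $\mathbb E_\theta\Pr(|s_b|>\lambda)\lesssim(\ell/\lambda)^3$. Hence

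$$
\sum_b\mathbb E_\theta\Pr(|s_b|>\lambda)\lesssim(\Lambda/\lambda)^3,\qquad \Lambda=(T\ell^2)^{1/3}.
$$

Define

$$
U_4=\sum_b\mathbb E\big[s_b^4\,\mathbf 1_{|s_b|\le\Lambda}\big],\qquad U_2=\sum_b\mathbb E\big[s_b^2\,\mathbf 1_{|s_b|>\Lambda}\big].
$$

Integrating the tail bound yields

$$
\mathbb E_\theta U_4\lesssim\Lambda^4,\qquad \mathbb E_\theta U_2\lesssim\Lambda^2. \tag{E3}
$$

*The gradient.* At a given $\theta$, choose a Hermitian $f$ with $\|f\|\le1$ and $\mathrm{Tr}(f\tilde\rho')=\|\tilde\rho'\|_1$. Let $F$ and $D_b$ be as in Lemma 3. Differentiate $\tilde\rho=\mathbb E\,\sigma_{n,Z_n}$ and use $\mathbb E[Fs_b]=\mathbb E[D_bs_b]$ to obtain

$$
\|\tilde\rho'\|_1=\sum_b\mathbb E[D_bs_b]+\mathbb E\,\mathrm{Tr}(f\sigma_{n,Z_n}').
$$

We have $\|\sigma_{n,w}'\|_1\le4\|K_{n,w}'\|_2/\|K_{n,w}\|_2$, so the last term is $O(\ell)$ by (E2) and (B1).

In the sum, apply Hölder's inequality with exponents $(4/3,4)$ where $|s_b|\le\Lambda$, and Cauchy–Schwarz where $|s_b|>\Lambda$. Lemma 3(ii) gives

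$$
\|\tilde\rho'\|_1\lesssim U_4^{1/4}+U_2^{1/2}+\ell .
$$

The right side does not depend on $f$. Square it and average over $\theta$. By (E1), (E3), Jensen's inequality and $\ell\le\Lambda$,

$$
\mathbb E_\theta\|\rho_T'\|_1^2\lesssim\Lambda^2\lesssim T^{2/3}(\log T)^{4/3}.
$$

If a Loader basis gives Kraus operators of rank at most one, use that basis and take $\ell=1$. Then $\tilde\Phi_b=\Phi_b$, so Lemmas 4 and 5 are not needed, and $\Lambda^2=T^{2/3}$. This completes the proof of Theorem 4. □
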